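# How many basis vectors can be held out from sparse regularized least-squares?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how much a sparse regularized least-squares predictor can change when $h$ of its $n$ randomly selected basis vectors are removed. Existing approximation bounds charge as much for one basis vector as for half of them. We improve them by the factor $\min\{1,h/\sqrt n\}$ for every bounded kernel, provided that the residuals of the non-sparse predictor have a bounded fourth moment. Both the factor and the order of the moment are optimal. Under this condition, with a fixed regularization parameter and a fixed proportion of basis vectors, about $\sqrt n$ folds are sufficient, and in the worst case necessary, for cross-validation with basis vector removal to be consistent.

**Keywords** Hold-out · Cross-validation · Regularized least-squares · Nyström method · Algorithmic stability

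## 1 Introduction

Regularized least-squares (RLS), or kernel ridge regression, fits $m$ examples $(x_i,y_i)$ by minimizing

$$\sum_{i=1}^m\big(f(x_i)-y_i\big)^2+\lambda\|f\|^2 \tag{1}$$

over the reproducing kernel Hilbert space $\mathcal F$ of a kernel $k$, where $\lambda>0$. The minimizer is a linear combination of the functions $\phi_i=k(\cdot,x_i)$. *Sparse RLS*, also called the subset of regressors or Nyström method, minimizes (1) over the span of only $n$ of these functions. These *basis vectors* are usually drawn uniformly at random (Rifkin et al. 2003; Rudi et al. 2015).

In cross-validation (CV), a held-out example may also be a basis vector. Airola et al. (2011) and Pahikkala et al. (2012) gave fast algorithms for removing such vectors, and the latter found experimentally that keeping them can bias the estimate badly. Pahikkala et al. (2012, Sect. 6.4) also noted the opposite risk: a predictor that has lost basis vectors may no longer resemble the one we wish to evaluate. We ask how many basis vectors can be lost before this happens.

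The classical stability analysis of RLS (Bousquet and Elisseeff 2002) does not answer this, because it keeps the hypothesis space fixed. The theory of the Nyström method compares the sparse predictor with the non-sparse one (Cortes et al. 2010; Bach 2013; El Alaoui and Mahoney 2015; Rudi et al. 2015). Recently, Filipovic and Tissot-Daguette (2026) made this comparison in terms of the residuals of the non-sparse predictor. Deleting columns has also been used to estimate the error of randomized matrix approximations (Epperly and Tropp 2024; Lazzarino et al. 2026).

The best general bound we know of comes from comparing both sparse predictors with the non-sparse one. Let $k(x,x)\le1$ and

$$\kappa=\frac{m}{\lambda n}.$$

For residuals of order one, the spectral estimate behind the Nyström theory bounds the mean squared change in the predictions by $O(\kappa^2\log^2n)$. This is the same for every number $h\le n/2$ of removed vectors, and it gives no stability when $\kappa$ is of order one. The decrements of the minimum of (1) telescope, so they are smaller on average over $n$. That, however, says nothing about the value of $n$ actually used.

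In this paper, we find the worst case for each $n$ and $h$. Up to logarithmic factors, we show that

- the worst-case change is $\kappa^2\min\{1,h/\sqrt n\}$ if the residuals have a bounded $p$th moment with $4\le p\le\infty$,
- it is $\kappa^2\min\{1,h^2/n\}^{1-2/p}$ if $2\le p\le4$,
- it is $\kappa^2\min\{1,h\sqrt\kappa\}$ if only the labels are bounded and $m/n\le\lambda\le m$, and
- for fixed $\lambda$ and $m/n$, and a bounded fourth moment, $N$-fold CV with basis vector removal is consistent if $N\gg\sqrt n$ and can have a nonvanishing bias if $N\ll\sqrt n$.

Section 2 fixes the notation, and Sect. 3 writes sparse RLS as a projection. Section 4 contains the two estimates on which the paper rests. We prove the upper bounds in Sect. 5 and match them with artificial data sets in Sect. 6. Section 7 sums up.

## 2 Preliminaries

Throughout, $\mathcal F$ is separable, $k(x,x)\le1$, $n\ge10$, $m\ge2n$, and $1\le h\le n/2$. The letters $c$ and $C$ denote positive constants, which are absolute unless we say otherwise. For $\mathbf v\in\mathbb R^m$, we write $|\mathbf v|_p=(m^{-1}\sum_i|v_i|^p)^{1/p}$ and $|\mathbf v|_\infty=\max_i|v_i|$.

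Let $\mathcal I=\{1,\dots,m\}$. For $\mathcal S\subseteq\mathcal I$, let $V_{\mathcal S}$ be the span of $\{\phi_i:i\in\mathcal S\}$, and let $f_{\mathcal S}$ minimize (1), with all $m$ examples, over $V_{\mathcal S}$. If $\mathbf K$ is the kernel matrix, the non-sparse predictor and its residual vector are

$$f_{\mathcal I}=\sum_ia_i\phi_i,\qquad \mathbf a=(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y,\qquad \mathbf r=\mathbf y-\mathbf K\mathbf a=\lambda\mathbf a.$$

Let $\mathcal B$ be a uniformly random $n$-subset of $\mathcal I$, and obtain $\mathcal L$ by deleting $h$ uniformly random elements of $\mathcal B$. Our main object is

$$\Delta_h=\mathrm E\,\frac1m\sum_{i=1}^m\big(f_{\mathcal B}(x_i)-f_{\mathcal L}(x_i)\big)^2 .$$

The training set is arbitrary and fixed here.

In the statements about CV, the examples are instead i.i.d. with $|y|\le1$. We clip predictions to $[-1,1]$ before evaluating the squared loss, and denote the expected loss of $f$ on a new example by $\mathrm{Err}(f)$. Let $N\ge2$ divide $m$ and $n$. The examples are split at random into $N$ equal folds, each containing $h=n/N$ basis vectors. For a fold $\mathcal H$ with complement $\overline{\mathcal H}$, the hold-out predictor $f^{-\mathcal H}$ is trained on $\overline{\mathcal H}$ with the basis $\mathcal L=\mathcal B\setminus\mathcal H$. This is the predictor used by the algorithm of Pahikkala et al. (2012). We write $\mathrm{CV}$ for the average loss on the held-out examples.

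We need a standard concentration result (cf. Bach 2013; Rudi et al. 2015).

**Lemma 1** *Let $\psi,\psi_1,\dots,\psi_s$ be i.i.d. in the unit ball of $\mathcal F$, and let $s\tau\ge9$. With probability at least $1-(8/\tau)\exp(-3s\tau/28)$, all $g\in\mathcal F$ satisfy*

$$\mathrm E_\psi\langle g,\psi\rangle^2\le\frac2s\sum_{i=1}^s\langle g,\psi_i\rangle^2+\tau\|g\|^2 .$$

*Proof* By taking an increasing sequence of subspaces, we may assume that the dimension is finite. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum_i\mathrm EX_i^2\preceq V$. The Bernstein inequality of Tropp (2015, Theorem 7.7.1) states that, for $t\ge\|V\|^{1/2}+L/3$,

$$\mathrm P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Lt/3}\Big).$$

Let $\Sigma=\mathrm E\psi\psi^{\mathrm T}$. The claim is trivial if $\|\Sigma\|\le\tau$. Otherwise, put $\tilde\psi_i=(\Sigma+\tau I)^{-1/2}\psi_i$ and $A=\mathrm E\tilde\psi_i\tilde\psi_i^{\mathrm T}$, so that $\|A\|\ge1/2$ and $\operatorname{tr}A\le1/\tau$. Take $X_i=A-\tilde\psi_i\tilde\psi_i^{\mathrm T}$, $L=1/\tau$, $V=sA/\tau$, and $t=s/2$. With the stated probability, $\Sigma-s^{-1}\sum_i\psi_i\psi_i^{\mathrm T}\preceq(\Sigma+\tau I)/2$, which is the claim. □

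## 3 Sparse regularized least-squares as a projection

In proving the bounds for a fixed training set, we may assume that $\mathbf K$ is positive definite. To see this, replace it by $(1-\delta)\mathbf K+\delta\mathbf I$ and let $\delta\to0$. The optimal coefficients $\mathbf c$ for a basis $\mathcal S$ satisfy $\lambda\delta\|\mathbf c\|^2\le\|\mathbf y\|^2$, so $\delta\mathbf c\to0$. Hence the functions $(1-\delta)\sum_ic_i\phi_i$ form a minimizing sequence for (1) in $V_{\mathcal S}$. By strong convexity, the fitted values and minimum values converge to the original ones, and our bounds involve nothing else.

For $\mathcal J\subseteq\mathcal I$, define

$$\|g\|_{\mathcal J}^2=\sum_{i\in\mathcal J}g(x_i)^2+\lambda\|g\|^2 .$$

The objective (1) exceeds its minimum by $\|f-f_{\mathcal I}\|_{\mathcal I}^2$. This gives the well-known fact that $f_{\mathcal S}$ is the projection of $f_{\mathcal I}$ onto $V_{\mathcal S}$ in the norm $\|\cdot\|_{\mathcal I}$. In this norm, the $\phi_i$ have the Gram matrix $\mathbf K^2+\lambda\mathbf K$. We rescale it by setting

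$$\eta=400\,\frac mn\log n,\qquad \mathbf M=\frac{\mathbf K^2+\lambda\mathbf K}{\eta+\lambda}.$$

For a Gram matrix $\mathbf A$ of $m$ vectors, let $\mathbf A/\mathcal S$ be the Gram matrix of their components orthogonal to the vectors indexed by $\mathcal S$. It is a Schur complement padded with zeros. Put

$$\sigma(\mathcal S)=\|\mathbf K/\mathcal S\|=\sup\Big\{\sum_{i\in\mathcal I}g(x_i)^2: g\perp V_{\mathcal S},\ \|g\|\le1\Big\},$$

and call $\mathcal S$ *good* if $\sigma(\mathcal S)\le\eta$ and *bad* otherwise. A sample drawn with replacement can be completed to a uniform set of the same nominal size. Lemma 1 with $\tau=\eta/m$ therefore gives

$$\mathrm P(\mathcal S\text{ is bad})\le n^{-8}\quad\text{for a uniform set }\mathcal S\text{ of any fixed size at least }n/4. \tag{2}$$

Let $g^\perp$ be the component of $g$ orthogonal to $V_{\mathcal S}$ in $\mathcal F$, and write $\sigma=\sigma(\mathcal S)$. Then

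$$\min_{v\in V_{\mathcal S}}\|g-v\|_{\mathcal I}^2\le\|g^\perp\|_{\mathcal I}^2\le(\sigma+\lambda)\|g^\perp\|^2 .$$

This has two consequences. First,

$$\mathbf M/\mathcal S\preceq\frac{\sigma+\lambda}{\eta+\lambda}\,\mathbf K/\mathcal S. \tag{3}$$

Second, if $g$ is orthogonal to $V_{\mathcal S}$ in the norm $\|\cdot\|_{\mathcal I}$, then $\|g\|_{\mathcal I}^2\le(\sigma+\lambda)\|g\|^2$, and so

$$\sum_{i\in\mathcal I}g(x_i)^2\le\frac{\sigma}{\sigma+\lambda}\|g\|_{\mathcal I}^2. \tag{4}$$

With $\mathbf R=\mathbf M/\mathcal S$, we define

$$d_j(\mathcal S)=\mathbf R_{jj},\qquad e(\mathcal S)=\operatorname{tr}\mathbf R,\qquad\theta(\mathcal S)=\|\mathbf R\|,\qquad\Phi(\mathcal S)=\mathbf a^{\mathrm T}\mathbf R\mathbf a.$$

All four are nonincreasing in $\mathcal S$, and $(\eta+\lambda)\Phi(\mathcal S)=\|f_{\mathcal I}-f_{\mathcal S}\|_{\mathcal I}^2$. From (3) and $\sigma\le m\le n\eta$, we get

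$$d_j\le1,\ \ \theta\le\eta\ \ \text{for good sets};\qquad d_j\le n,\ \ \theta\le e\le mn\le n^2\eta\ \ \text{for all sets}. \tag{5}$$

We write $\mathcal S+j$ and $\mathcal S-j$ for adding and deleting an index. Adding $j\notin\mathcal S$ subtracts from $\mathbf R$ the outer product of its $j$th column divided by $d_j$. Thus

$$\Phi(\mathcal S)-\Phi(\mathcal S+j)=\frac{(\mathbf R\mathbf a)_j^2}{d_j(\mathcal S)},\qquad e(\mathcal S)-e(\mathcal S+j)\le\theta(\mathcal S). \tag{6}$$

## 4 Two estimates for random basis sets

We bound the effect of one basis vector by two complementary arguments. When the trace $e$ is small, $\Phi$ is already small. When $e$ is large, one can add an index that hardly changes $\Phi$ and leaves the basis set almost uniformly distributed.

The first argument uses the classical formula for partial correlations (Lauritzen 1996): they are the negatives of the off-diagonal entries of a positive definite matrix (see also Artner et al. 2022). A sum over pairs can then be bounded by diagonal terms, as in the electrostatic inequality of Onsager (1939).

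**Lemma 2** *Let $Z=\Phi^2/(\theta e)$. If $\mathcal S$ is a uniform set of size $s\le m-2$, then*

$$\mathrm EZ(\mathcal S)\le\frac{m-s}{s+1}\sum_{j\in\mathcal I}a_j^4 .$$

*Proof* Choose real unit vectors $\nu_j$, $j\notin\mathcal S$, with $\mathbf R_{jl}=\sqrt{d_jd_l}\,\langle\nu_j,\nu_l\rangle$. For $t\in\mathbb R$, put $c_j=a_j|a_j|^{1-\mathrm it}$, with $c_j=0$ if $a_j=0$, and consider the complex vector

$$v_{\mathcal S}(t)=\sum_{j\notin\mathcal S}c_j\,d_j^{\,\mathrm it/2}\,\nu_j .$$

We first bound its expected squared norm and then use it to bound $\Phi$.

Take distinct $j,l\notin\mathcal S$, let $\mathcal T=\mathcal S+j+l$, and let $\mathbf G$ be the inverse of the principal submatrix $\mathbf M_{\mathcal T\mathcal T}$. By the block inverse formula, the $2\times2$ submatrices of $\mathbf R$ and $\mathbf G$ on $\{j,l\}$ are inverses of each other. Hence

$$\frac{d_j}{d_l}=\frac{\mathbf G_{ll}}{\mathbf G_{jj}},\qquad\langle\nu_j,\nu_l\rangle=-\frac{\mathbf G_{jl}}{\sqrt{\mathbf G_{jj}\mathbf G_{ll}}}.$$

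The $(j,l)$ term of $\|v_{\mathcal S}(t)\|^2$ therefore equals $-b_j\bar b_l\mathbf G_{jl}$, where $b_j=c_j\mathbf G_{jj}^{-(1+\mathrm it)/2}$. For a given $\mathcal T$, the number $b_j$ does not depend on $l$. Since $\mathbf G$ is positive definite,

$$-\sum_{j,l\in\mathcal T,\ j\ne l}b_j\bar b_l\mathbf G_{jl}\le\sum_{j\in\mathcal T}|b_j|^2\mathbf G_{jj}=\sum_{j\in\mathcal T}a_j^4 .$$

We sum over all $\mathcal T$ of size $s+2$, divide by $\binom ms$, and add the diagonal terms. This gives

$$\mathrm E\|v_{\mathcal S}(t)\|^2\le\Bigg(\frac{m-s}m+\frac{\binom{m-1}{s+1}}{\binom ms}\Bigg)\sum_ja_j^4=\frac{m-s}{s+1}\sum_ja_j^4. \tag{7}$$

Now fix $\mathcal S$ and $\tau>0$. Put $z_j=\sqrt{d_j}/(\tau|a_j|)$, omitting the indices with $a_j=0$. The number $\sqrt\Phi$ is the norm of

$$\sum_ja_j\sqrt{d_j}\,\nu_j=\sum_j\frac{a_j}{1+z_j^2}\sqrt{d_j}\,\nu_j+\sum_j\frac{a_jz_j^2}{1+z_j^2}\sqrt{d_j}\,\nu_j .$$

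The probability density $\varphi(t)=1/(2\cosh(\pi t/2))$ has the characteristic function $1/\cosh$, so $2z/(1+z^2)=\int z^{\mathrm it}\varphi(t)\,dt$. The first sum on the right is thus $\frac\tau2\int\tau^{-\mathrm it}v_{\mathcal S}(t)\varphi(t)\,dt$. Its norm is at most $\frac\tau2\sqrt W$, where $W=\int\|v_{\mathcal S}(t)\|^2\varphi(t)\,dt$.

In the second sum, the coefficient of $\sqrt{d_j}\,\nu_j$ has absolute value at most $|a_j|z_j/2=\sqrt{d_j}/(2\tau)$. The norm of that sum is therefore at most $\sqrt{\theta e}/(2\tau)$. Optimizing over $\tau$ gives $\sqrt\Phi\le(W\theta e)^{1/4}$, that is, $Z\le W$. The claim follows from (7). □

For the second argument, let $n/2\le s<n$ and $\ell=m-s$. Draw a uniform $s$-set $\mathcal S$, and then an index $j\notin\mathcal S$ with probability

$$\pi_j=\frac{d_j(\mathcal S)+\eta/\ell}{e(\mathcal S)+\eta}. \tag{8}$$

This mixes a uniform step with a step of adaptive sampling (Deshpande et al. 2006), also known as randomly pivoted Cholesky (Chen et al. 2025). We use it only in the analysis. Relative to the uniform distribution on $(s+1)$-sets $\mathcal T$, the set $\mathcal S+j$ has density $1+\zeta(\mathcal T)$, where

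$$\zeta=\frac1{s+1}\sum_{j\in\mathcal T}\zeta_j,\qquad\zeta_j=\frac{\ell\,d_j(\mathcal T-j)-e(\mathcal T-j)}{e(\mathcal T-j)+\eta}.$$

Thus $\zeta$ is the relative error of a leave-one-out estimate of the trace. We bound it by a second moment calculation in the manner of Rogers and Wagner (1978).

**Lemma 3** *A uniform $(s+1)$-set $\mathcal T$ satisfies $\mathrm E[\theta(\mathcal T)e(\mathcal T)\zeta(\mathcal T)^2]\le15\eta^2$.*

*Proof* By (5), $|\zeta_j|\le n^2$. By (2) and (5), bad sets $\mathcal T$ then contribute at most $\eta^2$, and it suffices to show that $\mathrm E[e\zeta^2]\le14\eta$. For a random pair of distinct indices $i,j\in\mathcal T$,

$$\mathrm E[e\zeta^2]=\frac1{s+1}\mathrm E[e(\mathcal T)\zeta_j^2]+\frac s{s+1}\mathrm E[e(\mathcal T)\zeta_i\zeta_j].$$

We condition on $\mathcal T-j$ in the first term and on $\mathcal U=\mathcal T-i-j$ in the second. Bad conditioning sets contribute at most $n^{-8}n^6\eta\le\eta$ in total.

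Suppose that $\mathcal S=\mathcal T-j$ is good. Then $\ell d_j(\mathcal S)$ has conditional mean $e(\mathcal S)$ and conditional variance at most $\ell\sum_ld_l(\mathcal S)^2\le\ell e(\mathcal S)$. Since $e(\mathcal T)\le e(\mathcal S)$, good sets contribute at most $\ell/(s+1)\le\eta$ to the first term.

Suppose next that $\mathcal U$ is good. Write $e=e(\mathcal U)$, $e_i=e(\mathcal U+i)$ and $X_i=\ell d_i(\mathcal U+j)$, and define $e_j$ and $X_j$ symmetrically. Then

$$e(\mathcal T)\zeta_i\zeta_j=\Gamma\,(X_iX_j+e_ie_j-X_ie_i-X_je_j),\qquad\Gamma=\frac{e(\mathcal T)}{(e_i+\eta)(e_j+\eta)}.$$

By (6), we have $e_i,e_j\in[e-\eta,e]$ and $e(\mathcal T)\in[e-2\eta,e]$. In particular, $\Gamma\le1/e$. Conditionally on $\mathcal U$,

$$\mathrm EX_iX_j\le\ell^2\,\mathrm E\,d_i(\mathcal U)d_j(\mathcal U)\le e^2,\qquad\mathrm EX_i=\mathrm Ee_j\ge e-\eta .$$

The two positive terms therefore contribute at most $2e$, which is at most $4\eta$ if $e\le2\eta$. If instead $\mu=\eta/e<1/2$, the two subtracted terms have total expectation at least

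$$2e\,\frac{(1-2\mu)(1-\mu)^2}{(1+\mu)^2}\ge2e(1-6\mu)=2e-12\eta .$$

In both cases, the conditional expectation of $e(\mathcal T)\zeta_i\zeta_j$ is at most $12\eta$. The three contributions add up to $14\eta$. □

## 5 The effect of holding out basis vectors

For $2\le p\le\infty$, define

$$\omega_p=\min\{1,h^2/n\}^{\min\{1/2,\;1-2/p\}} .$$

**Proposition 4** *For every training set, every $\lambda>0$, and every $p\in[2,\infty]$,*

$$\Delta_h\le C\,(\kappa\log n)^2\,\omega_p\,|\mathbf r|_p^2 \tag{9}$$

*and*

$$\frac1m\mathrm E\|f_{\mathcal B}-f_{\mathcal L}\|_{\mathcal I}^2\le C\,(\kappa\log n)(1+\kappa\log n)\,\omega_p\,|\mathbf r|_p^2. \tag{10}$$

*Proof* We begin with a single basis vector. Let $n/2\le s<n$, let $\mathcal S$ and $\mathcal T$ be uniform sets of sizes $s$ and $s+1$, and draw $j$ by (8). By the definition of $\zeta$,

$$\mathrm E\Phi(\mathcal S)-\mathrm E\Phi(\mathcal T)=\mathrm E[\Phi(\mathcal S)-\Phi(\mathcal S+j)]+\mathrm E[\zeta(\mathcal T)\Phi(\mathcal T)]. \tag{11}$$

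Each decrement is at most $\Phi(\mathcal S)$. Using this for the uniform part of (8), and (6) for the adaptive part, we get

$$\sum_j\pi_j\big(\Phi(\mathcal S)-\Phi(\mathcal S+j)\big)\le\frac{\|\mathbf R\mathbf a\|^2+\eta\Phi}{e+\eta}\le\frac{(\theta+\eta)\Phi}{e+\eta}\le(\theta+\eta)\sqrt Z.$$

The last step uses $\Phi=\sqrt{Z\theta e}\le e\sqrt Z$. Moreover, $\mathrm E(\theta+\eta)^2\le5\eta^2$ by (2) and (5). The last term of (11) equals $\mathrm E[\zeta\sqrt{\theta e}\sqrt Z]$, and Lemma 2 gives $\mathrm EZ\le2m^2|\mathbf a|_4^4/n$ for both set sizes. The Cauchy–Schwarz inequality and Lemma 3 now yield

$$\mathrm E\Phi(\mathcal S)-\mathrm E\Phi(\mathcal T)\le(\sqrt5+\sqrt{15})\,\eta\,\frac{\sqrt2\,m|\mathbf a|_4^2}{\sqrt n}\le\frac{9\eta m|\mathbf a|_4^2}{\sqrt n}. \tag{12}$$

Let $Q(\mathbf a)=\mathrm E[\Phi(\mathcal L)-\Phi(\mathcal B)]$ and $\chi=\min\{1,h^2/n\}$. The function $Q$ is a positive semidefinite quadratic form, and the preceding arguments hold for every $\mathbf a\in\mathbb R^m$. From $\mathrm E\theta(\mathcal L)\le2\eta$ and from (12), summed over $n-h\le s<n$, we obtain

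$$Q(\mathbf a)\le2\eta m|\mathbf a|_2^2,\qquad Q(\mathbf a)\le9\eta m\sqrt\chi\,|\mathbf a|_4^2 .$$

For $2<p<4$, normalize $|\mathbf a|_p=1$ and write $\mathbf a=\mathbf a'+\mathbf a''$, where $\mathbf a'$ retains the entries of absolute value at most $\chi^{-1/p}$. Then $|\mathbf a'|_4^2\le\chi^{1/2-2/p}$ and $|\mathbf a''|_2^2\le\chi^{1-2/p}$, while $Q(\mathbf a)\le2Q(\mathbf a')+2Q(\mathbf a'')$. For $p\ge4$, we use $|\mathbf a|_4\le|\mathbf a|_p$. Thus, for all $p\ge2$,

$$Q(\mathbf a)\le C\eta m\,\omega_p|\mathbf a|_p^2 .$$

Put $g=f_{\mathcal B}-f_{\mathcal L}$. By Pythagoras, $\mathrm E\|g\|_{\mathcal I}^2=(\eta+\lambda)Q(\mathbf a)$. Since $\mathbf a=\mathbf r/\lambda$ and $\eta/\lambda=400\kappa\log n$, this proves (10).

Finally, (4) applies to $g$ with $\mathcal S=\mathcal L$. If $\mathcal L$ is good, it gives $\sum_ig(x_i)^2\le\eta(\Phi(\mathcal L)-\Phi(\mathcal B))$. For any $\mathcal L$, (3) and (4) give $\sum_ig(x_i)^2\le\sigma^2m|\mathbf a|_2^2\le n^2\eta^2m|\mathbf a|_2^2$. Hence

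$$\Delta_h\le\frac\eta mQ(\mathbf a)+n^{-6}\eta^2|\mathbf a|_2^2,$$

and (9) follows because $\omega_p\ge n^{-1/2}$. □

The case $p=2$ is the earlier bound described in Sect. 1. It can be improved even without an assumption on the residuals.

**Corollary 5** *If $|y_i|\le1$ for all $i$ and $\lambda\le m$, then $\Delta_h\le C(\kappa\log n)^2\min\{1,h\sqrt\kappa\}$.*

*Proof* Comparing (1) at $f_{\mathcal I}$ and at zero gives $|\mathbf r|_2\le1$ and $\|f_{\mathcal I}\|^2\le m/\lambda=n\kappa$. Hence $|\mathbf r|_4^2\le|\mathbf r|_2|\mathbf r|_\infty\le2\sqrt{n\kappa}$. Now use (9) with $p=2$ and $p=4$. □

We next turn to CV, where training examples are removed together with the basis vectors.

**Corollary 6** *In the CV setting of Sect. 2, let $\rho=\mathrm E|\mathbf r|_4^2$. With $C$ depending only on $\lambda$ and $m/n$,*

$$\mathrm E\big(\mathrm{CV}-\mathrm{Err}(f_{\mathcal B})\big)^2\le C\left(\frac{(1+\rho\sqrt n)\log^3n}{N}\right)^{1/2}.$$

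*Proof* Fix a fold $\mathcal H$, and put $g=f_{\mathcal L}-f^{-\mathcal H}$ and $s_i=y_i-f_{\mathcal L}(x_i)$. Both predictors belong to $V_{\mathcal L}$, and subtracting their normal equations gives

$$\|g\|_{\overline{\mathcal H}}^2=\sum_{i\in\mathcal H}s_ig(x_i).$$

We also have $\sum_is_i^2+\lambda\|f_{\mathcal L}\|^2\le m$. Given the data and $\mathcal L$, the fold is a uniform subset of $\mathcal I\setminus\mathcal L$ with inclusion probability $\alpha\le2/N$. Consequently,

$$\sum_{i\in\mathcal H}s_i\phi_i=\alpha\sum_{i\notin\mathcal L}s_i\phi_i+\xi,\qquad\mathrm E\|\xi\|^2\le\alpha m .$$

By the normal equations of $f_{\mathcal L}$ and the inclusion $\mathcal L\subseteq\overline{\mathcal H}$,

$$\sum_{i\notin\mathcal L}s_ig(x_i)=\lambda\langle f_{\mathcal L},g\rangle-\sum_{i\in\mathcal L}s_ig(x_i)\le\sqrt m\,\|g\|_{\overline{\mathcal H}} .$$

Thus $\|g\|_{\overline{\mathcal H}}\le\alpha\sqrt m+\|\xi\|/\sqrt\lambda$, and $\mathrm E\|g\|_{\overline{\mathcal H}}^2\le Cm/N$. Together with (10) for $p=4$ and $h=n/N$, this gives

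$$\frac1m\mathrm E\|f_{\mathcal B}-f^{-\mathcal H}\|_{\overline{\mathcal H}}^2\le\frac CN+\frac{C\rho\sqrt n\log^2n}N. \tag{13}$$

Apply Lemma 1 with $\tau=\eta/m$ to the examples outside $\mathcal H$. With probability at least $1-n^{-8}$, every $u\in\mathcal F$ satisfies $\mathrm E_xu(x)^2\le Cm^{-1}\log n\,\|u\|_{\overline{\mathcal H}}^2$. Let $\beta$ be the expected absolute difference between the losses of $f_{\mathcal B}$ and $f^{-\mathcal H}$ on a new example. The clipped loss is 4-Lipschitz and lies in $[0,4]$, so $\beta^2\le C(1+\rho\sqrt n)\log^3n/N$.

For a symmetric algorithm with $N$ i.i.d. examples and a loss in $[0,4]$, the leave-one-out estimate has mean squared error at most $8/N+12\beta$, whenever deleting one example changes the loss on a new example by at most $\beta$ in expected absolute value (Devroye and Wagner 1979; Bousquet and Elisseeff 2002, Lemma 9). We apply this with each fold, including its marked basis vectors, as one example. □

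For bounded $\rho$, CV is therefore consistent if $N/(\sqrt n\log^3n)\to\infty$. The first term of (13) is due to the lost examples and the second to the lost basis vectors.

## 6 Lower bounds with artificial data

In the following examples, a useful direction enters the span of the basis vectors exactly when enough "background" examples have been selected. The number of these in $\mathcal B$ fluctuates by at most order $\sqrt n$, which explains the factor $h/\sqrt n$.

### 6.1 Construction

Let $1\le G\le n/10$ be an integer and let $b=\lfloor m/(2n)\rfloor$. Form $G$ disjoint groups of $b$ indices, and call the remaining indices the background. The groups occupy a fraction $q=bG/m$ of $\mathcal I$, where $G/(4n)\le q\le1/20$.

**Lemma 7** *There is an integer $D\ge2$ for which the following event $\Omega$ has probability at least $h/(12(7\sqrt G+h))$: the set $\mathcal B$ misses at least $G/4$ groups and contains at least $D$ background indices, while $\mathcal L$ contains fewer than $D$ background indices.*

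*Proof* Let $X$ and $Y$ count the background indices in $\mathcal B$ and $\mathcal L$. Each group meets $\mathcal B$ with probability at most $1/2$. By Markov's inequality, fewer than $G/4$ groups are missed with probability at most $2/3$, and $X-Y<h/2$ with probability at most $2q\le1/10$. Since $\operatorname{Var}X\le nq\le G/2$, we have $|X-\mathrm EX|>3\sqrt G$ with probability at most $1/18$.

With probability at least $1/6$, none of these occurs. Then $(Y,X]$ contains at least $h/2$ integers, all in the fixed interval $(\mathrm EX-3\sqrt G-h,\ \mathrm EX+3\sqrt G]$. This interval contains at most $7\sqrt G+h$ integers, and its left end is at least $0.45n-3\sqrt{n/10}>1$. Averaging over these integers gives $D$. □

We use the linear kernel on a space with orthonormal basis $v_1,\dots,v_G,u_0,\dots,u_{D-2}$, and put $w=G^{-1/2}\sum_lv_l$. With distinct $t_j\in(0,1)$ and small $\delta,\varepsilon>0$, the background inputs are

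$$\phi_j=\sqrt q\,u_0+\delta\sum_{i=1}^{D-2}t_j^iu_i+\varepsilon t_j^{D-1}w .$$

We complete the data in two ways.

- **Data set A:** Group $l$ has input $v_l$ and label 1, and the background has label 0.
- **Data set B:** Group $l$ has input $(v_l-u_0)/\sqrt2$ and label 0, and the background has label 1.

In both cases, (1) is invariant under permutations of the $v_l$, so $f_{\mathcal I}$ lies in the span of $u_0,\dots,u_{D-2},w$. By the Vandermonde determinant, any $D$ background inputs span this space. Hence

$$f_{\mathcal B}=f_{\mathcal I}\quad\text{on }\Omega. \tag{14}$$

On $\Omega$, the distinct inputs indexed by $\mathcal L$ remain linearly independent at $\varepsilon=0$. Their span therefore converges, as $\varepsilon\to0$, to a space orthogonal to $v_l$ for every missed group $l$. Since $\|f_{\mathcal L}\|^2\le m/\lambda$,

$$\langle f_{\mathcal L},v_l\rangle\to0\quad\text{on }\Omega\text{ for every missed group }l. \tag{15}$$

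In Sect. 6.2 we let first $\varepsilon$ and then $\delta$ tend to zero, with all other parameters fixed. There are finitely many pairs $(\mathcal B,\mathcal L)$, so the limiting bounds hold, with smaller constants, for suitable positive $\varepsilon$ and $\delta$.

### 6.2 Optimality of the upper bounds

**Proposition 8** *Let $m,n,h$ be as in Sect. 2.*

(i) *For every $\lambda>0$ and $p\in[2,\infty]$, some training set with $\mathbf r\ne0$ satisfies $\Delta_h\ge c\,\kappa^2\omega_p|\mathbf r|_p^2$.*

(ii) *For every $\lambda\in[m/n,m]$, some training set with labels in $\{0,1\}$ satisfies $\Delta_h\ge c\,\kappa^2\min\{1,h\sqrt\kappa\}$.*

*Proof* For (i), we use data set A. In the limit, $f_{\mathcal I}=\frac b{b+\lambda}\sum_lv_l$ and $|\mathbf r|_p^2=q^{2/p}\lambda^2/(b+\lambda)^2$. By (14) and (15), the limiting mean squared change on $\Omega$ is at least $\frac q4b^2/(b+\lambda)^2$. Since $b/\lambda\ge\kappa/4$, Lemma 7 gives

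$$\Delta_h\ge c\,\kappa^2|\mathbf r|_p^2\Big(\frac Gn\Big)^{1-2/p}\frac h{h+\sqrt G}.$$

Choose $G=\lfloor n/10\rfloor$ if $p\ge4$, and $G=\min\{h^2,\lfloor n/10\rfloor\}$ if $p<4$.

For (ii), we use data set B with $G=\lceil1/(20\kappa)\rceil$. As $1/n\le\kappa\le1$, we have $G\le\min\{n/10,1/\kappa\}$ and $qm=bG\ge\lambda/80$. The limit of $f_{\mathcal I}$ is $\gamma\sum_lv_l+Fu_0$, where $(\gamma,F)$ minimizes

$$\frac{qm}2(\gamma-F)^2+(1-q)m(1-\sqrt qF)^2+\lambda(G\gamma^2+F^2).$$

Differentiation gives

$$F\ge\frac{2(1-q)m\sqrt q}{3qm+2\lambda}\ge\frac c{\sqrt q},\qquad\gamma=\frac{bF}{b+2\lambda}\ge\frac{c\kappa}{\sqrt q}.$$

Put $z=\langle f_{\mathcal I}-f_{\mathcal L},u_0\rangle$, which stays bounded. On $\Omega$, the prediction changes by $(\gamma-z)/\sqrt2+o(1)$ in the missed groups and by $\sqrt q\,z+o(1)$ in the background. Up to $o(1)$, the mean squared change is thus at least

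$$\frac q8(\gamma-z)^2+(1-q)qz^2\ge\frac{q\gamma^2}{16}\ge c\kappa^2 .$$

Finally, $\mathrm P(\Omega)\ge c\min\{1,h\sqrt\kappa\}$ by Lemma 7. □

Taking $h=\kappa=1$ in (ii) shows that, with bounded labels alone, a single basis vector can change the predictions by a constant.

### 6.3 Bias caused by too few folds

**Proposition 9** *Fix $\lambda>0$ and $m/n\ge2$, and let $n\to\infty$ with $2\le N=o(\sqrt n)$. There are distributions, depending on $n$, with $\mathrm E|\mathbf r|_4^2\le2$ and*

$$\liminf_{n\to\infty}\mathrm E\big[\mathrm{CV}-\mathrm{Err}(f_{\mathcal B})\big]>0 .$$

*Proof* Let $D=\lceil n/2-h/4\rceil$. Take orthonormal vectors $v_1,\dots,v_n$ orthogonal to a copy of $\mathbb R^{D-1}$, and put $w=n^{-1/2}\sum_lv_l$. With probability $1/2$, an example is a uniformly chosen $v_l$ with label 1. Otherwise it is a background example $u+\varepsilon tw$ with label 0, where $(u,t)$ is uniform on the unit sphere of $\mathbb R^{D-1}\times\mathbb R$. The kernel is linear.

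Since $h/\sqrt n\to\infty$, with probability tending to one $\mathcal B$ contains at least $D$ background examples and $\mathcal L$ contains fewer than $D$. On this event, let $\varepsilon\to0$. Almost surely, the spans converge as in Sect. 6.1, and the objective separates over orthogonal directions. The limiting predictions are as follows.

- Both $f_{\mathcal B}$ and $f^{-\mathcal H}$ predict zero in the background.
- A predictor that has $v_l$ in its basis, and $c_l$ copies of it in its training set, predicts $c_l/(c_l+\lambda)$ at $v_l$.
- At the $v_l$ outside its basis, $f^{-\mathcal H}$ predicts zero.
- At the $v_l$ outside its basis, $f_{\mathcal B}$ predicts $\bar c/(\bar c+\lambda)$, where $\bar c$ is the average of $c_l$ over these $l$.

Thus $f^{-\mathcal H}$ is nowhere better than $f_{\mathcal B}$. In probability, the fraction of the $v_l$ missed by $\mathcal B$ tends to $\exp(-1/2)$, and $\bar c$ tends to $(m-n)/(2n)\ge1/2$. With probability tending to one, the limiting predictors therefore satisfy

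$$\mathrm{Err}(f^{-\mathcal H})-\mathrm{Err}(f_{\mathcal B})\ge\frac{\exp(-1/2)}2\bigg(1-\Big(\frac\lambda{\lambda+1/2}\Big)^2\bigg)-o(1).$$

The loss is bounded, and $\mathrm E\,\mathrm{CV}=\mathrm E\,\mathrm{Err}(f^{-\mathcal H})$. The residuals of $f_{\mathcal I}$ are bounded by $\sqrt m$ and have limits in $[0,1]$. By bounded convergence, both claims hold for sufficiently small $\varepsilon=\varepsilon(n)$. □

## 7 Conclusion

We have determined the worst-case effect of removing basis vectors from sparse RLS within a factor of order $\log^2n$, for every regularization parameter and every residual moment $p\ge2$. Under a fourth moment condition, one basis vector accounts for at most about an $n^{-1/2}$ share of the worst-case approximation error, whereas $\sqrt n$ of them can account for a constant share. For fixed $\lambda$ and $m/n$, this puts the number of folds needed for consistent CV at about $\sqrt n$. The algorithm of Pahikkala et al. (2012) makes that many folds affordable, since its cost never exceeds the order of one training run.

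The logarithmic gaps remain open. Our lower bounds use nearly degenerate kernels, so they describe what can be guaranteed, and typical data may behave much better. The upper bounds rely on uniform selection and do not cover greedy selection or the choice of one basis vector per cluster.
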